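\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand\Fc{\mathcal F}
\newcommand\Ss{\mathcal S}
\newcommand\Bc{\mathcal B}
\newcommand\Rbb{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\vol{\mathrm{vol}}
\newcommand\vr{\mathrm{vr}}
\newcommand\eff{\mathrm{eff}}
\newcommand\KL{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On computing volume radii of centred convex bodies\\ and $D$-efficient saturated subsets with almost linearly many queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Fc$ be a spanning set of $n$ vectors in $\Rbb^m$, accessible only by Kumar-Yildirim steps, that is, by maximizing $|f'b|$ over $f\in\Fc$ for a chosen direction $b$. We study what can be computed with slightly more than $m$ such queries. The main result concerns any convex body with centroid at the origin that lies between two given origin-centred balls whose radii have a polynomially bounded ratio. For every fixed $\varepsilon>0$, a randomized algorithm finds the $m$-th root of its volume within the factor $1+\varepsilon$ using $m^{1+o(1)}$ separation queries, or $m^{2+o(1)}$ membership queries. Consequently, with no assumption on the conditioning of $\Fc$, $m^{1+o(1)}$ Kumar-Yildirim steps determine this quantity within $\sqrt2+\varepsilon$ for the Elfving set and within $1+\varepsilon$ for its polar; more than $m/2$ steps are necessary. For saturated subsets, $O(m\log m)$ steps give $D$-efficiency of order at least $\log m/\min(m,\log n)$, and no polynomial number of steps guarantees a better order.
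\end{abstract}

\section{Introduction}

Suppose that a compact set $\Fc\subset\Rbb^m$, $m\ge2$, spans $\Rbb^m$ and has $n\le\infty$ elements, called regressors. For a finite multiset $\Ss$ of regressors, put $M(\Ss)=\sum_{f\in\Ss}ff'$ and $\phi(\Ss)=\det^{1/m}M(\Ss)$. A subset is saturated if it has $m$ elements. Its $D$-efficiency is $\eff(\Ss)=\phi(\Ss)/\phi(\Ss^*)$, where $\Ss^*$ maximizes $\phi$ over the saturated subsets.
\bigskip

Harman and Rosa \cite{HR} analysed greedy constructions of saturated subsets. One of them, adapted from Kumar and Yildirim \cite{KY}, touches $\Fc$ only through $m$ operations of the form
\[
 b\ \longmapsto\ f(b)\in\mathrm{argmax}_{f\in\Fc}|f'b|,\qquad b\neq0,
\]
which we call \emph{KY steps}; ties are broken by a fixed measurable rule. Such steps remain feasible for many sets that are too large to be listed. The efficiency bound proved for this method in \cite{HR} has order $m^{-2}$.
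\bigskip

That bound is derived from a statement about volumes. Let $\Bc$ be the Euclidean unit ball, and let $\vr(K)=(\vol(K)/\vol(\Bc))^{1/m}$ be the \emph{volume radius} of a convex body $K\subset\Rbb^m$. As in the $D$-criterion, the $m$-th root makes different dimensions comparable. Two bodies are attached to $\Fc$, the Elfving set and its polar:
\[
 \mathcal E=\mathrm{conv}(\Fc\cup-\Fc),\qquad \mathcal E^\circ=\{z:\ |f'z|\le1\text{ for all }f\in\Fc\}.
\]
Betke and Henk \cite{BH} showed that $2m$ linear maximizations over a convex body determine its volume radius within a factor of order $\sqrt m$. (An estimate is ``within the factor $a$'' if its ratio to the true value lies in $[1/a,a]$.) The guarantees of \cite{KY} and \cite{HR} both rest on this result.
\bigskip

A KY step also answers a \emph{separation query} for $\mathcal E^\circ$: it confirms that a point belongs to the body, or provides a separating hyperplane. Deterministic algorithms with polynomially many queries cannot improve the factor $\sqrt m$ beyond the order $\sqrt{m/\log m}$, even for symmetric bodies \cite{BF}. For the factor $1+\varepsilon$ they need exponentially many queries \cite{BF2}, and exponentially many suffice for symmetric bodies \cite{DV}.
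\bigskip

Randomized algorithms approximate the volume itself in polynomial time \cite{DFK}. For a fixed relative error, the number of membership queries was reduced, up to logarithms, to $m^4$ in \cite{LV}, to $m^3$ for well-rounded bodies in \cite{CV}, and to $m^{3.5}$ in general in \cite{JLLV}; see \cite{LPST} for recent progress on the rounding phase and \cite{RV} for a nearly quadratic lower bound. The estimation of the volume radius was raised, for the oracle that supplies random points, in \cite{Eldan}. Very fast samplers exist for smooth and well-conditioned log-concave densities \cite{OAI}, but neither property is available here.
\bigskip

The aim of this paper is to find out which of the polynomial losses of the greedy method disappear if we allow only a little more than $m$ queries. For volumes, they do. Theorem \ref{tMain}, the main result, estimates the volume radius within $1+\varepsilon$ from $m^{1+o(1)}$ separation queries. It applies for fixed $\varepsilon$ to bodies with centroid at the origin, in particular to origin-symmetric ones, given inner and outer balls about the origin with a polynomial ratio of radii. We know of no earlier bound for this task that is subquadratic for separation queries or subcubic for membership queries. With KY steps, the balls need not be given and the exponent $1$ is optimal (Theorem \ref{tKY}). For $D$-efficiency, the loss can persist: Theorems \ref{tGEM} and \ref{tLower} show that the best guarantee for polynomially many KY steps has order $\log m/\min(m,\log n)$.
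\bigskip

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, $|z|$ is the Euclidean norm, and $|z|_A^2=z'Az$. The algorithms use exact real arithmetic and Gaussian random numbers.

\section{Saturated subsets from KY steps}

In this section $h(b)=\max_{f\in\Fc}|f'b|$ is the norm with unit ball $\mathcal E^\circ$, and $F(\Ss)$ is the matrix whose rows are the elements of $\Ss$. We call $f'M^{-1}f$ the leverage of $f$ with respect to $M$.

\subsection{The Kumar-Yildirim method (KYM)}

For $j=1,\ldots,m$, the KYM chooses $b_j\ne0$ orthogonal to $f_1,\ldots,f_{j-1}$ and sets $f_j=f(b_j)$. Hadamard's inequality already sharpens the bound of \cite{HR}.

\begin{lemma}\label{lKYM}
The output $\Ss$ of the KYM satisfies $\eff(\Ss)\ge1/m$.
\end{lemma}
\begin{proof}
Let $B=(b_1,\ldots,b_m)$. The matrix $F(\Ss)B$ is triangular, so $|\det(F(\Ss)B)|=\prod_jh(b_j)>0$. The $j$-th column of $F(\Ss^*)B$ has length at most $\sqrt m\,h(b_j)$. Hence $|\det F(\Ss^*)|\le m^{m/2}|\det F(\Ss)|$.
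\end{proof}

\subsection{The Gaussian exchange method (GEM)}

The next method draws its directions as linear Thompson sampling does \cite{AG}, and performs exchanges in a design of size $3m$, as in \cite{BMV}. Let $N_0=\lceil4m\log(3m)\rceil$. Leverages refer to the current matrix $M=M(\Ss)$.
\bigskip

\noindent\textbf{Gaussian exchange method}\\
1. Let $\Ss$ consist of three copies of the output of the KYM.\\
2. Draw $t_0$ uniformly from $\{0,\ldots,200N_0-1\}$ and perform step 3 $t_0$ times.\\
3. Draw $b\sim\mathcal N(0,M^{-1})$. If the leverage of $f(b)$ exceeds $1$, add $f(b)$ to $\Ss$ and then delete an element of the smallest leverage.\\
4. Set $M_0\leftarrow M$.\\
5. Delete elements of the smallest leverage one at a time until $m$ remain. Output $\Ss$ and $M_0$.

\begin{theorem}\label{tGEM}
The GEM makes $O(m\log m)$ KY steps. With probability at least $0.99$,
\[
 \eff(\Ss)\ge\frac{c\log m}{\min(m,\log n)}\qquad\text{and}\qquad \frac{|z|_{M_0}}{\sqrt{3m}}\le h(z)\le8\sqrt m\,|z|_{M_0}\quad\text{for all }z.
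\]
\end{theorem}
\begin{proof}
The leverages of a design sum to $m$. Thus a deletion from a design of size $s$ multiplies $\det M$ by at least $1-m/s$, and an exchange multiplies it by more than $4/3$. Initially $\phi(\Ss)\ge3\phi(\Ss^*)/m$ by Lemma \ref{lKYM}. By the Cauchy-Binet formula and $\binom{3m}{m}\le(27/4)^m$, every design of size $3m$ has $\phi(\Ss)\le\frac{27}{4}\phi(\Ss^*)$. So at most $N_0$ exchanges can occur.

Let $p(M)$ be the probability that step 3 makes an exchange. Averaging over $t_0$ gives $\E\,p(M_0)\le1/200$, hence $p(M_0)\le1/2$ with probability at least $0.99$. Assume this, and choose coordinates in which $M_0=I$.

Let $b\sim\mathcal N(0,I)$ and $a^2=\min(4m,2\log(8n))$. With probability at least $3/4$, all regressors of length at most $1$ satisfy $|f'b|\le a$; use Markov's inequality for $|b|^2$, or the union bound. With probability at least $1/2$, $f(b)$ is such a regressor. Therefore
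\begin{equation}\label{eq:quarter}
 P[h(b)\le a]\ge1/4.
\end{equation}
Since $P[|f'b|\le a]\le a/|f|$, every regressor has length at most $4a\le8\sqrt m$. Together with $|z|_{M_0}^2\le3m\,h(z)^2$, this proves the second claim.

Let $d_1,\ldots,d_m$ be the lengths of the Gram-Schmidt vectors of $\Ss^*$ and let $d$ be their geometric mean, so that $\phi(\Ss^*)=d^2$. Let $\zeta\sim\mathcal N(0,1)$. Successive conditioning bounds the probability in \eqref{eq:quarter} by $\prod_iP[d_i|\zeta|\le a]$. The density of $\log|\zeta|$ is log-concave, hence so is its distribution function, and the product is at most $P[d|\zeta|\le a]^m$. Thus $P[|\zeta|>a/d]\le1-4^{-1/m}$, which gives $a^2/d^2\ge c\log m$. Finally, step 5 divides the determinant by at most $\binom{3m}m$, so $\eff(\Ss)\ge4/(27d^2)$.
\end{proof}

If $n$ is polynomial in $m$, the efficiency is therefore bounded away from zero. For larger sets the decay cannot be avoided.

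\begin{theorem}\label{tLower}
Let $n,q\ge m$. Suppose that a randomized algorithm accesses $\Fc$ only by at most $q$ KY steps and outputs $m$ of the regressors returned by them. Then there is a spanning set $\Fc$ of at most $n$ regressors on which, with probability at least $0.9$, the output has efficiency at most $C\log q/\min(m,\log n)$.
\end{theorem}
\begin{proof}
We may assume that $\min(m,\log n)>C\log q$ for a large $C$. Put $k=\lfloor\min(m,\log n)/4\rfloor$ and split the coordinates into $\lceil m/k\rceil\le2m/k$ blocks of size at most $k$. In the unit sphere of each block take a $1/2$-net with at most $5^k$ points, and let $\mathcal G$ be the union of the nets. Then $\max_{f\in\mathcal G}|f'b|\ge\sqrt{k/(8m)}\,|b|$ for all $b$.

Let $o_1,\ldots,o_m$ be a uniformly random orthonormal basis, and put $\Fc=\mathcal G\cup\{\lambda o_1,\ldots,\lambda o_m\}$ with $\lambda^2=k/(16\log(20mq))$. This set has at most $m(5^k+1)\le n$ elements. For fixed $b\ne0$, the usual bound for spherical caps gives
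\[
 P\big[\lambda|o_i'b|\ge\sqrt{k/(8m)}\,|b|\big]\le2e^{-k/(16\lambda^2)}=1/(10mq).
\]
Apply this to the directions that the algorithm uses on $\mathcal G$, which are independent of the basis, and break ties by a fixed ordering. With probability at least $0.9$, the runs on $\mathcal G$ and on $\Fc$ coincide. In that case the output consists of unit vectors and $\phi(\Ss)\le1$, whereas $\phi(\Ss^*)\ge\lambda^2$. By averaging, the same probability bound holds for some fixed basis.
\end{proof}

\section{Estimation of the volume radius}

For $\Lambda\ge e$, we write $Q(m,\Lambda)$ for any bound of the form
\begin{equation}\label{eq:Q}
 m\,\Lambda^{C}\exp\big(C\sqrt{\log m\,\log\Lambda}\big).
\end{equation}
It equals $m^{1+o(1)}$ whenever $\Lambda=m^{o(1)}$. Note that $\Lambda^CQ(m,\Lambda^C)$ is again of this form.

\subsection{Gauges, cuts and entropy}

Let $h$ be a gauge, i.e., a convex positively homogeneous function, such that
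\begin{equation}\label{eq:gauge}
 |z|\le h(z)\le R|z|,\qquad h(-z)\le\kappa h(z)\qquad\text{for all }z,
\end{equation}
where $R,\kappa\ge1$ are known. Let $P_h$ be the distribution with density $e^{-h}/Z$. Then $Z=m!\,\vol\{h\le1\}$, and the mean of $h$ under $P_h$ is $m$.

A \emph{$\theta$-cut} at $y$ is a vector $f$ such that
\[
 f'z\le h(z)\ \text{ for all }z,\qquad f'y\ge(1-\theta)h(y).
\]
Cuts play the role of regressors. They satisfy $|f|\le R$ and $|f'z|\le\kappa h(z)$. We assume that they come from a fixed measurable rule, which may use fresh randomness at each call.
\bigskip

Let $H(x)$ be the differential entropy of a random vector $x$. Conditioning does not increase $H$, and $H$ is concave under mixtures. For every positive definite $\Sigma$,
\begin{equation}\label{eq:cross}
 H(x)\le\tfrac12\log\det(2\pi\Sigma)+\tfrac12\E|x|^2_{\Sigma^{-1}}.
\end{equation}
The Kullback-Leibler divergence of the law of $x$ from $P_h$ is $\KL(x\,\|\,P_h)=\E h(x)-H(x)+\log Z$.

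Let $W_B^2(v,z)$ be the minimum of $\E|v-z|_B^2$ over all couplings of the laws of $v$ and $z$. We use Lemma 5 of \cite{DMM}, after a linear change of coordinates: if $v$ and $z$ have finite second moments, $H(z)$ is finite, $B$ is a fixed positive definite matrix, and $u=v+\sqrt{2\eta}B^{-1/2}\xi$ with $\xi\sim\mathcal N(0,I)$ independent of $v$, then
\begin{equation}\label{eq:heat}
 W_B^2(u,z)\le W_B^2(v,z)+2\eta\,(H(u)-H(z)).
\end{equation}

\subsection{The nested Langevin method (NLM)}

For the volume radius it suffices to sample from $P_h$ with a divergence that is a small multiple of $m$. The following observation motivates the method. Suppose we knew a matrix $M=I+\sum ff'$, formed from about $m$ cuts, with respect to which all cuts have leverage at most $1$. For a symmetric $h$, typical points would have $|z|_M^2$ of order at most $m^3$. By the analysis of \cite{DMM}, about $m/\theta^2$ Langevin steps of size $\theta m$, preconditioned by $M$, would then give a divergence of order $\theta m$.
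\bigskip

We do not have such a matrix. We can collect cuts of high leverage greedily as they appear, in the manner of the online Newton method \cite{HAK}. But then the covariance of the noise depends on the trajectory, and \eqref{eq:heat} no longer applies. Restarting after each addition would cost about $m^2$ steps.

Our remedy is to nest Langevin chains that live on increasing scales. Each chain freezes the matrix at its start and obtains its gradients from chains on the next smaller scale, which see more recent matrices. A cut that a chain has missed is thus handled by its inner chains, at a price that decreases with their length. The Gaussian smoothing is borrowed from the proximal sampler \cite{LST}, and the corrected gradient in step 3 below is analogous to that of inexact proximal methods \cite{SS}.
\bigskip

Fix integers $L\ge2$ and $1/\theta\ge100$. Put
\begin{gather*}
 N=4m\log_2(2R),\qquad r=\theta^{-2}\big\lceil(N\kappa^2)^{1/(L-1)}\big\rceil,\qquad T=r/\theta^2,\\
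 \sigma_k=r^km,\qquad\eta_k=\theta\sigma_{k-1},\qquad\tau_k=\sigma_k/\theta,
\end{gather*}
so that $T\eta_k=\tau_k$. The matrix $M$ is shared by all calls of the following procedure. Each call returns a vector $g$ and a point $x$, marked good or bad.
\bigskip

\noindent\textbf{Procedure $\mathrm{Run}(0,y,A)$}\\
1. Obtain a $\theta$-cut $f$ at $y$.\\
2. If $f'A^{-1}f\le1$, return $g=f$ and $x=y$, marked good.\\
3. Otherwise, set $M\leftarrow M+ff'$ if $f'M^{-1}f>1$ (an \emph{addition}). In either case return $g=0$ and $x=y$, marked bad.
\bigskip

\noindent\textbf{Procedure $\mathrm{Run}(k,y,A)$ for $k\ge1$}\\
1. Set $B\leftarrow M$ and $v_0\leftarrow B^{-1}Ay$.\\
2. For $t=1,\ldots,T$, draw $\xi_t\sim\mathcal N(0,I)$ and set, in this order,
\begin{align*}
 u_t&\leftarrow v_{t-1}+\sqrt{2\eta_k}\,B^{-1/2}\xi_t,\\
 (g_t,x_t)&\leftarrow\mathrm{Run}(k-1,u_t,B),\\
 a_t&\leftarrow A(u_t-y)/\sigma_k,\\
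 v_t&\leftarrow u_t-\eta_kB^{-1}(g_t+a_t).
\end{align*}
3. Return $g=-T^{-1}\sum_ta_t-A(v_T-y)/\tau_k$, and $x=x_t$ with its mark, for an independent uniform index $t$.
\bigskip

The NLM sets $M\leftarrow I$ and calls $\mathrm{Run}(L,0,I)$. If the returned point $x$ is good, it outputs $X=(1-\theta)x$. Otherwise it reports failure. It uses exactly $T^L$ cuts.

\begin{lemma}\label{lCount}
The NLM makes at most $N$ additions and fails with probability at most $\theta^2$.
\end{lemma}
\begin{proof}
Each addition more than doubles $\det M$. After $\alpha m$ additions, comparison of the determinant with the trace gives $2^\alpha\le1+\alpha R^2\le2^{1+\alpha/2}R^2$. Hence $\alpha m\le N$.

Within a call of level $1$, we have $M=B$ until the first bad point, so this point causes an addition. Thus at most $N$ of the $T^{L-1}$ calls of level $1$ contain a bad point. The indices drawn in step 3 do not influence the trajectories, so the returned point comes from a uniformly chosen call of level $1$. It is bad with probability at most $N/T^{L-1}\le\theta^2$.
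\end{proof}

For a returned point $x$, let $\ell=(1-\theta)h(x)$ if $x$ is good and $\ell=0$ otherwise. A call of level $0$ satisfies
\begin{equation}\label{eq:zero}
 \ell+g'(z-y)\le h(z)\ \text{ for all }z,\qquad|g|_{A^{-1}}\le1.
\end{equation}
The next lemma is the counterpart of \eqref{eq:zero} for higher levels, and it is the core of the paper. It says that, on average, $g$ is an approximate subgradient at $y$ of the potential obtained by convolving $e^{-h}$ with $\mathcal N(0,\sigma_kA^{-1})$. The errors of the levels add up rather than multiply. Put $\rho=\kappa m/\theta$.

\begin{lemma}\label{lMain}
Consider a call $\mathrm{Run}(k,y,A)$, $k\ge1$, in which $y$, $A$ and the current $M$ are fixed, and $M$ arose from $A$ by $j$ additions. Let $\Delta$ be the number of additions during the call. Let $w\in\Rbb^m$, and let $z$ be a random vector with finite entropy and $h(z)\le m/\theta$ almost surely. Then
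\begin{multline}\label{eq:main}
 \E\Big[\ell+g'(w-y)+\theta\sigma_k|g|^2_{A^{-1}}+(1-6\theta)\frac{|x-y|_A^2}{2\sigma_k}\Big]-H(x)\\
 \le\E\Big[h(z)+(1+2\theta)\frac{|z-w|_A^2}{2\sigma_k}\Big]-H(z)+\mathrm{err},
\end{multline}
where
\[
 \mathrm{err}=6k\theta m+\rho^2\Big(\frac j{2\tau_k}+\frac{\E\Delta}{\tau_{k-1}}\Big).
\]
\end{lemma}
\begin{proof}
We always have $I\preceq M\preceq(1+NR^2)I$, and cuts are bounded. Hence all vectors in the procedure have finite second moments. Each $u_t$, at any level, contains a fresh Gaussian summand whose covariance is bounded below, so its conditional density given any earlier information is bounded. Returned points are mixtures of such vectors. This makes all the entropies below finite.

We use induction on $k$. Write $\sigma,\eta,\tau$ for $\sigma_k,\eta_k,\tau_k$. The matrix $B$ is non-random and $B\succeq A$. Let $s=0$ if $k=1$ and $s=\sigma_{k-1}$ otherwise, and let $\tilde z=z+\sqrt s\,B^{-1/2}\xi$ with an independent $\xi\sim\mathcal N(0,I)$. Put
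\[
 \Phi=\E h(z)-H(z),\qquad D=\frac{\E|\tilde z-w|_A^2}{2\sigma},\qquad p_t=\frac{|u_t-y|_A^2}{2\sigma},\qquad q_t=\frac{|x_t-u_t|_B^2}{2\sigma_{k-1}}.
\]
Let $\ell_t$ be the value of $\ell$ for the $t$-th inner call, and let $e_t$ be the mean of its term $\mathrm{err}$, with $e_t=0$ if $k=1$.
\smallskip

\emph{Step 1: one inner call.} Fix $t$, and let $\mathcal P$ be the history of the call up to and including $u_t$. Couple $\tilde z$ with $\mathcal P$ so that $(u_t,\tilde z)$ attains $W_B^2(u_t,\tilde z)$, keeping the randomness of the $t$-th inner call independent of $(\mathcal P,\tilde z)$. We claim that
\begin{equation}\label{eq:inner}
 \E\big[\ell_t+g_t'(\tilde z-u_t)+\eta|g_t|^2_{B^{-1}}+\theta q_t\big]-H(x_t)+H(u_t)-H(\tilde z)\le\Phi+5\theta m+e_t.
\end{equation}
For $k=1$ we have $x_t=u_t$, $\tilde z=z$ and $\eta=\theta m$, so \eqref{eq:inner} follows from \eqref{eq:zero}.

For $k\ge2$, condition on $(\mathcal P,\tilde z)$. Apply the induction hypothesis with $\tilde z$ in place of $w$, and with the conditional law of $z$ given $\tilde z$ in place of the law of $z$. Since $\E|z-\tilde z|_B^2=sm$, averaging gives
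\begin{multline}\label{eq:ind}
 \E\big[\ell_t+g_t'(\tilde z-u_t)+\eta|g_t|^2_{B^{-1}}+(1-6\theta)q_t\big]-H(x_t\mid\mathcal P)\\
 \le\E h(z)+(1+2\theta)\frac m2-H(z\mid\tilde z)+e_t.
\end{multline}
With $G=\frac12\log\det(2\pi sB^{-1})$, the chain rule yields
\[
 H(z\mid\tilde z)=H(z)-H(\tilde z)+G+m/2.
\]
In particular, almost all the conditional laws just used have finite entropy. Moreover,
\begin{align*}
 H(x_t\mid\mathcal P)&\le H(x_t\mid u_t)=H(x_t)-H(u_t)+H(u_t\mid x_t),\\
 H(u_t\mid x_t)&\le H(u_t-x_t)\le G-\tfrac m2\log(1-7\theta)+(1-7\theta)\E q_t,
\end{align*}
where the last inequality is \eqref{eq:cross} with $\Sigma=sB^{-1}/(1-7\theta)$. Substitute these relations into \eqref{eq:ind}. The terms $G$ cancel, and \eqref{eq:inner} follows because $-\frac12\log(1-7\theta)\le4\theta$.
\smallskip

\emph{Step 2: one Langevin step.} Let $\omega_t=W_B^2(v_t,\tilde z)$. The coupling of Step 1 gives
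\[
 \omega_t\le W_B^2(u_t,\tilde z)+2\eta\,\E(g_t+a_t)'(\tilde z-u_t)+2\eta^2\E\big[|g_t|^2_{B^{-1}}+|a_t|^2_{B^{-1}}\big].
\]
By \eqref{eq:heat}, the first term is at most $\omega_{t-1}+2\eta(H(u_t)-H(\tilde z))$. Next, $|a_t|^2_{A^{-1}}=2p_t/\sigma$ and $B\succeq A$ imply $\eta|a_t|^2_{B^{-1}}\le\theta p_t$. Also,
\[
 a_t'(\tilde z-u_t)=a_t'(w-y)+a_t'(\tilde z-w)-2p_t\le a_t'(w-y)+\frac{|\tilde z-w|_A^2}{2\sigma}-p_t.
\]
Combining these bounds with \eqref{eq:inner}, we obtain
\begin{equation}\label{eq:step}
 \E\big[\ell_t-a_t'(w-y)+(1-\theta)p_t+\theta q_t\big]-H(x_t)\le\Phi+D+5\theta m+e_t+\frac{\omega_{t-1}-\omega_t}{2\eta}.
\end{equation}
No term of \eqref{eq:step} depends on the coupling.
\smallskip

\emph{Step 3: return from $B$ to $A$.} The non-negative quadratic function $v\mapsto|v-y|_A^2+v'(B-A)v$ has Hessian $2B$ and is minimized at $v_0$. Hence it dominates $|v-v_0|_B^2$. The matrix $B-A$ is a sum of $j$ terms $ff'$, each with $|f'z|\le\rho$. Therefore
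\[
 \omega_0\le\E|\tilde z-y|_A^2+j\rho^2+sm.
\]
Let $d=v_T-y$. Under a coupling that attains $\omega_T$, the relation $B\succeq A$ gives
\begin{align*}
 \omega_T&\ge\E\big[|\tilde z-y|_A^2-2d'A(w-y)-2d'A(\tilde z-w)+|d|_A^2\big]\\
 &\ge\E\big[|\tilde z-y|_A^2-2d'A(w-y)-2|\tilde z-w|_A^2+\tfrac12|d|_A^2\big].
\end{align*}
Since $\sigma/\tau=\theta$, it follows that
\begin{equation}\label{eq:ends}
 \frac{\omega_0-\omega_T}{2\tau}\le\frac{j\rho^2+sm}{2\tau}+\frac{\E\,d'A(w-y)}\tau+2\theta D-\frac{\E|d|_A^2}{4\tau}.
\end{equation}

\emph{Step 4: summation.} Let bars denote averages over $t$. Average \eqref{eq:step}, and use $T\eta=\tau$, inequality \eqref{eq:ends}, the definition of $g$ and the concavity of $H$:
\begin{multline}\label{eq:sum}
 \E\Big[\ell+g'(w-y)+(1-\theta)\bar p+\theta\bar q+\frac{|d|_A^2}{4\tau}\Big]-H(x)\\
 \le\Phi+(1+2\theta)D+5\theta m+\bar e+\frac{j\rho^2+sm}{2\tau}.
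\end{multline}
The definition of $g$ gives
\[
 \theta\sigma|g|^2_{A^{-1}}\le4\theta\bar p+\frac{2\theta^2|d|_A^2}\tau\le4\theta\bar p+\frac{|d|_A^2}{4\tau}.
\]
The inequality $|a+b|^2\le|a|^2/(1-\theta)+|b|^2/\theta$, with $A\preceq B$ and $r\ge\theta^{-2}$, gives
\[
 (1-\theta)\frac{|x_t-y|_A^2}{2\sigma}\le p_t+\frac{q_t}{\theta r}\le p_t+\theta q_t.
\]
As $(1-5\theta)(1-\theta)\ge1-6\theta$, the left side of \eqref{eq:sum} is at least the left side of \eqref{eq:main}.

On the right side, $D\le\E|z-w|_A^2/(2\sigma)+m/(2r)$, and $(1+2\theta)m/(2r)+sm/(2\tau)\le\theta m$. This finishes the case $k=1$. For $k\ge2$, at most $\Delta$ additions separate $M$ from $B$ at the start of an inner call, and the additions made by the inner calls sum to $\Delta$. Since $T\tau_{k-2}\ge2\tau_{k-1}$,
\[
 \bar e\le6(k-1)\theta m+\rho^2\E\Delta\Big(\frac1{2\tau_{k-1}}+\frac1{T\tau_{k-2}}\Big)\le6(k-1)\theta m+\frac{\rho^2\E\Delta}{\tau_{k-1}}.
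\]
This proves \eqref{eq:main}.
\end{proof}

\begin{theorem}\label{tSample}
Let $h$ satisfy \eqref{eq:gauge}, let $0<\delta\le1/2$ and $\Lambda=\kappa\log(2mR)/\delta$. For a suitable $L$ and $\theta\ge\Lambda^{-C}$, the NLM uses at most $Q(m,\Lambda)$ $\theta$-cuts and fails with probability at most $\delta$. Conditionally on not failing, its output satisfies $\KL(X\,\|\,P_h)\le\delta m$.
\end{theorem}
\begin{proof}
Let $z$ have the distribution $P_h$ conditioned on $h\le m/\theta$. By Markov's inequality this event has probability at least $1-\theta$, so $\E h(z)-H(z)\le-\log Z+\theta m$. Apply Lemma \ref{lMain} to the top call, where $j=0$, with $w=0$. Since $r^{L-1}\ge N\kappa^2/\theta^2$, both $|z|^2/\sigma_L$ and $\rho^2N/\tau_{L-1}$ are at most $\theta m$. Hence
\begin{equation}\label{eq:top}
 \E\ell+\frac{\E|x|^2}{4\sigma_L}-H(x)\le-\log Z+(6L+3)\theta m.
\end{equation}
Let $\beta\le\theta^2$ be the probability that $x$ is bad, and let $x^+$ have the law of $x$ given that it is good. The entropy of the mark is at most $2\sqrt\beta\le\theta m$. Applying \eqref{eq:cross} with $\Sigma=2\sigma_LI$ to the bad part, we get
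\[
 H(x)\le(1-\beta)H(x^+)+\frac{\beta m}2\log(4\pi\sigma_L)+\frac{\E|x|^2}{4\sigma_L}+\theta m.
\]
For $X=(1-\theta)x^+$ we have $\E\ell=(1-\beta)\E h(X)$ and $H(X)\ge H(x^+)-2\theta m$. Moreover, $Z\ge R^{-m}$. Thus \eqref{eq:top} yields
\[
 (1-\beta)\,\KL(X\,\|\,P_h)\le(6L+6)\theta m+\frac{\theta^2m}2\log(4\pi\sigma_LR^2).
\]
Since $\log\sigma_L\le\log m+L\log(2\theta^{-2})+2\log(N\kappa^2)$, the divergence is at most $C\theta m(L+\Lambda)$.

Choose $L=2+\lfloor\sqrt{\log m/\log\Lambda}\rfloor\le2\Lambda$ and $1/\theta=\lceil C_0\Lambda^2\rceil$ with a large absolute constant $C_0$. Then the divergence is at most $m/\Lambda\le\delta m$, and $\beta\le\delta$. The number of cuts is
\[
 T^L\le(2\theta^{-4})^L(N\kappa^2)^{L/(L-1)}\le\Lambda^{CL}\,m^{1+1/(L-1)},
\]
which is bounded by \eqref{eq:Q}.
\end{proof}

\subsection{From samples to volumes}

We now combine the NLM with a telescoping product of integrals, as is usual in volume computation (cf.\ \cite{LV}). To handle non-symmetric bodies we use the inequality of Milman and Pajor \cite{MP}: if convex bodies $K_1,K_2$ have their centroids at the origin, then $\vol(K_1)\vol(K_2)\le\vol(K_1+K_2)\,\vol(K_1\cap-K_2)$.

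\begin{theorem}\label{tMain}
Let $K\subset\Rbb^m$ be a convex body with centroid at the origin and $R^{-1}\Bc\subseteq K\subseteq\Bc$ for a given $R$. Let $0<\varepsilon\le1/2$ and $\Lambda=\log(2mR)/\varepsilon$. There is a randomized algorithm that makes at most $Q(m,\Lambda)$ separation queries and, with probability at least $0.95$, estimates $\vr(K)$ within the factor $1+\varepsilon$. In particular, if $1/\varepsilon$ and $\log R$ are at most $m^{o(1)}$, then $m^{1+o(1)}$ queries suffice.
\end{theorem}
\begin{proof}
\emph{Cuts.} Let $\|\cdot\|_K$ be the gauge of $K$. By homogeneity it suffices to find cuts at unit vectors $y$. Bisection of $[1/R,2]$ on the logarithmic scale finds $t_1\ge(1-\theta)t_2$ with $t_1y\in K$ and $t_2y\notin K$, using $O(\log(\log(2R)/\theta))$ queries. The oracle provides $a\ne0$ with $a'z\le t_2a'y$ on $K$. Then $f=a/(t_2a'y)$ is a $\theta$-cut of $\|\cdot\|_K$ at $y$.

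Put $\kappa=1/\varepsilon$ and $K_0=K\cap-\kappa K$. The Milman-Pajor inequality for $K$ and $\kappa K$ gives
\[
 \vr(K_0)\le\vr(K)\le(1+\varepsilon)\,\vr(K_0).
\]
The gauge of $K_0$ is $h(z)=\max(\|z\|_K,\|-z\|_K/\kappa)$, and it satisfies \eqref{eq:gauge}. If $f_\pm$ are $\theta$-cuts of $\|\cdot\|_K$ at $\pm y$, let $f$ be whichever of $f_+$ and $-f_-/\kappa$ has the larger product with $y$. It is a $\theta$-cut of $h$ at $y$. For $\lambda\ge0$, the gauge $h_\lambda(z)=h(z)+\lambda|z|$ satisfies \eqref{eq:gauge} with $R+\lambda$ in place of $R$, and has the $\theta$-cut $f+\lambda y$.
\smallskip

\emph{The estimator.} Let $Z(\lambda)=\int e^{-h_\lambda}$, $\gamma=\varepsilon/\log(3R/\varepsilon)$ and $\lambda_i=\varepsilon(1+\gamma)^i$ for $i\ge-1$. Let $J$ be the first index with $\lambda_J\ge R/\varepsilon$, and put $\Psi=\log(Z(0)/Z(\lambda_J))$. From $h\le h_\lambda\le(1+\lambda)h$ we get
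\[
 Z(\lambda_0)\ge e^{-\varepsilon m}Z(0),\qquad0\le\gamma\Psi\le\gamma m\log(1+\lambda_J)\le\varepsilon m.
\]
From $\lambda_J|z|\le h_{\lambda_J}(z)\le(1+\varepsilon)\lambda_J|z|$ we get
\begin{equation}\label{eq:vr}
 |\log\vr(K_0)-\Psi/m+\log\lambda_J|\le\varepsilon.
\end{equation}
Let $p=\lceil1/\varepsilon\rceil$ and $\delta=\varepsilon/(100Jp)$. For $0\le i<J$ and $1\le l\le p$, obtain $X_{il}$ from an independent run of the NLM for $h_{\lambda_i}$ with accuracy $\delta$. By Theorem \ref{tSample}, this takes at most $Q(m,\Lambda)$ queries in total. With probability at least $0.99$ no run fails. We condition on this event, which preserves independence. Put
\[
 U=\frac\gamma p\sum_{i,l}\lambda_i|X_{il}|,
\]
and output $e^{U/m}/\lambda_J$.
\smallskip

\emph{Accuracy.} If the samples were exact, we would have
\[
 \E e^{-pU}=\Big(\frac{Z(\lambda_J)}{Z(\lambda_0)}\Big)^p\le e^{p(\varepsilon m-\Psi)},\qquad\E e^{pU/(1+\gamma)}=\Big(\frac{Z(\lambda_{-1})}{Z(\lambda_{J-1})}\Big)^p\le e^{p\Psi}.
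\]
Thus both $Y=p(\Psi-\varepsilon m-U)$ and $Y=p(U/(1+\gamma)-\Psi)$ satisfy $\E e^{Y_+}\le2$ under the exact joint law, where $Y_+=\max(Y,0)$. The actual joint law has divergence at most $Jp\delta m\le\varepsilon m$ from the exact one. The variational inequality $\E_\mu Y_+\le\KL(\mu\|\nu)+\log\E_\nu e^{Y_+}$ therefore gives $\E Y_+/p\le2\varepsilon m$ in both cases. Consequently
\[
 \E|U-\Psi|\le3\varepsilon m+\gamma\Psi+2(1+\gamma)\varepsilon m\le8\varepsilon m.
\]
By Markov's inequality and \eqref{eq:vr}, the logarithm of the output is within $802\varepsilon$ of $\log\vr(K)$ with conditional probability at least $0.99$. Running the algorithm with $\varepsilon/2000$ in place of $\varepsilon$ completes the proof.
\end{proof}

If a Cholesky factor of $M$ is maintained by rank-one updates, the algorithm needs $O(m^2)$ arithmetic operations per query.

\section{Variants and extensions}

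\subsection{KY steps and linear maximization}

With KY steps no prior bounds on the body are needed, because the GEM supplies them.

\begin{theorem}\label{tKY}
Let $0<\varepsilon\le1/2$ and $\Lambda=\log(2m)/\varepsilon$. With probability at least $0.9$, one can estimate
\begin{enumerate}
\item[(a)] $\vr(\mathcal E^\circ)$ within the factor $1+\varepsilon$, and $\vr(\mathcal E)$ within the factor $\sqrt2(1+\varepsilon)$, from $Q(m,\Lambda)$ KY steps;
\item[(b)] the volume radius of an arbitrary convex body $K\subset\Rbb^m$ within the factor $2(1+\varepsilon)$, from $Q(m,\Lambda)$ exact linear maximizations over $K$, each returning a maximizer.
\end{enumerate}
Conversely, no algorithm with at most $m/2$ KY steps estimates $\vr(\mathcal E)$ or $\vr(\mathcal E^\circ)$ within a prescribed finite factor with probability above $3/4$ for every $\Fc$.
\end{theorem}
\begin{proof}
Run the GEM. By Theorem \ref{tGEM}, with probability at least $0.99$ the body $(3m)^{-1/2}M_0^{1/2}\mathcal E^\circ$ satisfies the assumptions of Theorem \ref{tMain} with $R=14m$. A separation query for it costs one KY step. This gives the estimate of $\vr(\mathcal E^\circ)$. For origin-symmetric bodies, the Blaschke-Santal\'o inequality and Kuperberg's reverse inequality (\cite{Kup}, Theorem 1.1 and Corollary 1.6) state that
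\[
 1/2\le\vr(\mathcal E)\,\vr(\mathcal E^\circ)\le1.
\]
This proves (a). For (b), take $\Fc=\mathcal E=K-K$, for which a KY step consists of two linear maximizations over $K$. The Brunn-Minkowski and Rogers-Shephard \cite{RS} inequalities give $2\le\vr(K-K)/\vr(K)\le4$, which costs another factor $\sqrt2$.

For the converse, let $\Fc$ be the standard basis, with ties broken by index. Some basis vector is never returned with probability at least $1/2$. Shortening this vector leaves those runs unchanged and alters both volume radii by an arbitrarily large factor. So the failure probabilities on the two inputs sum to at least $1/2$.
\end{proof}

For fixed $\varepsilon$, part (b) replaces the factor of order $\sqrt m$ of Betke and Henk by a constant, with $m^{o(1)}$ times as many maximizations. If $\Fc$ is listed explicitly, part (a) takes $nm^{2+o(1)}$ operations, compared with $O(nm^2)$ for the fastest greedy heuristics of \cite{HR}.

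\subsection{Membership queries}

A membership query reveals only whether a point lies in $K$. Cuts can be recovered from such queries by finite differences at a random point, an idea of Lee, Sidford and Vempala \cite{LSV}.

\begin{theorem}
Under the assumptions of Theorem \ref{tMain}, $m\,Q(m,\Lambda)$ membership queries suffice to estimate $\vr(K)$ within the factor $1+\varepsilon$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
The algorithm of Theorem \ref{tMain} needs at most $q=Q(m,\Lambda)$ $\theta$-cuts of the $R$-Lipschitz function $h=\|\cdot\|_K$, where $\theta\ge\Lambda^{-C}$. Put $a=\theta/(8R\sqrt m)$ and $b=a\theta/(800mRq)$. Given a unit vector $y$, draw $u$ uniformly from $y+[-a,a]^m$. Almost surely $f^*=\nabla h(u)$ exists. It satisfies $z'f^*\le h(z)$ for all $z$ and $y'f^*\ge h(y)-\theta/4$.

Let $e_i$ be the $i$-th coordinate vector. By convexity,
\[
 0\le\frac{h(u+be_i)-h(u)}b-f_i^*\le\partial_ih(u+be_i)-\partial_ih(u).
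\]
Integration over the $i$-th coordinate shows that the right side has mean at most $Rb/a$. Hence the vector of difference quotients is within $\theta/8$ of $f^*$, except with probability $1/(100q)$. Bisection evaluates each of the $m+1$ values of $h$ to precision $\theta b/(16m)$ with at most $\Lambda^C$ membership queries. Outside the exceptional event this gives $\hat f$ with $|\hat f-f^*|\le\theta/4$, and then $\hat f/(1+\theta/4)$ is a $\theta$-cut at $y$.

For the analysis, replace the result by $f^*$ on the exceptional event. This defines a valid randomized rule for cuts, which agrees with the actual one in all $q$ calls with probability at least $0.99$.
\end{proof}

\section{Discussion}

The two quantities that the Kumar-Yildirim method approximates behave very differently once a few more steps are allowed. For $D$-optimal saturated subsets of exponentially large sets, polynomially many KY steps improve the guarantee $1/m$ of the KYM only by a factor of order $\log m$, and the GEM attains this. For the volume radii of the Elfving set and its polar, $m^{1+o(1)}$ steps remove the dependence of the error on the dimension. The NLM achieves this without first bringing the body into isotropic position; it only builds, greedily, a design of $O(m\log(2R))$ cuts.

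The results concern asymptotic complexity. The constants of the NLM are large, and we have not tested the methods numerically. Three questions remain open: whether the factor $m^{o(1)}$ can be made polylogarithmic, whether Theorem \ref{tMain} holds when the centroid is unknown, and whether the factor $\sqrt2$ for the Elfving set can be removed with an almost linear number of KY steps.

\end{document}
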